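# The Unavoidable Regret of Ambiguity-seeking Players in Finite Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Yang's enterprising game, each player evaluates a strategy by the most favorable of several priors. Distribution-based equilibria need not exist, and we ask how badly they can fail. We consider finite games with utilities in $[0,1]$, and seek the smallest regret that can be guaranteed to all players at once. With two players and no limit on the number of priors, it is exactly $1/2$. With $n\ge2$ players, at most $k\ge2$ priors, and at most $2^{\sqrt n}$ types per player, it is $1-\Theta(1/k+(\log n)/n)$. For fixed $k$ it tends to $1-1/k$ as $n$ grows, a level that every action-based equilibrium already meets. We also treat one-type players who share an arbitrary continuous, normalized functional of state-wise expected utilities. As their number grows, the worst-case regret tends to the uniform distance between that functional and its quasi-concave envelope. The many-player examples use a forecasting contest that remains informative even when contestants tolerate regrets close to one.

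## 1 Introduction

### 1.1 Motivation

Yang [22] studies two solution concepts for games with ambiguity about external factors. In an *action-based* equilibrium, every action in use is optimal among pure actions. In a *distribution-based* equilibrium, each player's lottery is optimal among all lotteries. Under his compactness and continuity assumptions, the first kind always exists, and the second exists when preferences are convex.

Convexity fails in his *enterprising* game, where a player maximizes over priors as well as over actions. For this game, Yang gives sufficient conditions based on strategic complementarities, and leaves the general existence of distribution-based equilibria unsettled [22, Section 6.2]. A characterization by Azrieli and Teper [2] already implies that exact existence fails. One could still hope for an approximate existence theorem.

It is easy to see why an optimist dislikes mixing. If he randomizes evenly among bets on $k$ different states, no single prior favors all the bets, and his satisfaction can drop from $1$ to $1/k$. But a lower bound must exclude every strategy profile. An approximate equilibrium may be far from all action-based ones, and its players may put most of their weight on poor actions. We determine how much this freedom helps.

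### 1.2 Main Contributions

All games below are finite and have utilities in $[0,1]$. The *gap* of a game is the least $\varepsilon$ for which some profile leaves no player, of any type, a gain above $\varepsilon$ from changing his lottery.

First, the supremum of the gaps of two-player enterprising games is exactly $1/2$. A hide-and-seek game approaches this value, and only the hider needs to be an optimist.

Second, for $n$ players with at most $k$ priors and at most $2^{\sqrt n}$ types each, the worst gap is

$$1-\Theta\Big(\frac1k+\frac{\ln n}{n}\Big).$$

So no constant regret below the trivial value $1$ can be guaranteed in all enterprising games. Also, the bound $1-1/n$, which always holds and is sharp at $n=2$, is not sharp for large $n$. When $k=o(n/\ln n)$, we obtain the leading constant: the worst gap is $1-(1+o(1))/k$, with no restriction on types. In this range, Yang's action-based equilibria are asymptotically optimal approximations of distribution-based ones in the worst case.

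Third, suppose that players have one type each and share a continuous, normalized functional $J$ of state-wise expected utilities. As their number grows, the worst gap converges to the distance from $J$ to its quasi-concave envelope. For such attitudes, this is the exact cost of dropping convexity from Yang's existence theorem.

### 1.3 Outline of Results

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 gives three upper bounds on the gap, in Propositions 1 to 3. Section 5 constructs the matching examples and reaches our three results as Theorems 1 to 3. Its main tool is Lemma 1. That lemma lets a player's payoff depend, approximately, on his own *mixed* strategy, unless some other player has regret close to one. Section 6 lists what remains open. Proofs are in the appendices.

## 2 Literature Survey

Crawford [6] showed that equilibria can disappear when preferences over lotteries are not quasi-concave. He restored existence by convexifying best responses. Kajii and Ui [14] proved existence for both solution concepts under maxmin preferences. Azrieli and Teper [2] showed that continuous monotone functionals admit equilibria in every game if and only if they are quasi-concave. Their theorem is the closest predecessor of Theorem 3, which determines the size of the failure.

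Fiat and Papadimitriou [11] and Georgiou, Mavronicolas, and Monien [13] studied existence and its complexity for nonlinear valuations. Deligkas, Fearnley, and Spirakis [8] gave algorithms for Lipschitz payoffs that either find an approximate equilibrium or rule out an exact one. Liu, Oudjane, and Wan [17] obtained approximate equilibria in nonconvex aggregative games, where having more players reduces the error. We know of no earlier determination of the worst gaps considered here.

The numbers $1/2$ and $1-1/n$ are familiar from expected-utility games. Daskalakis, Mehta, and Papadimitriou [7] obtained the first with supports of size two. Briest, Goldberg, and Röglin [5] and Hémon, de Rougemont, and Santha [9] extended the construction to $n$ players. These values are optimal for bounded supports [5, 9, 10]. Tang, Ding, and Fang [20] recently improved the polynomial-time guarantee to about $1-1.586/n$ for large $n$. Exact equilibria exist in all those games. Our lower bounds hold for all profiles, whatever their supports or computational cost.

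Several of our tools are borrowed. Proposition 1 uses Crawford's convexification, and Proposition 2 adapts the construction of [5, 7, 9]. Proposition 3 samples actions from an equilibrium, as in [1, 16]. Our contest uses a rescaled Brier score [4]; on forecasting competitions, see [12, 21]. Selecting a forecast by exponential weights appears in Frongillo et al. [12], and the stability we need is that of the exponential mechanism [19]. Bounding the variance of an excess loss by its mean is standard in statistics [3]. The new step in Lemma 1 is to obtain accurate forecasts from the very weak hypothesis that regrets are below $1-27(\ln n)/n$.

## 3 General Formulation

### 3.1 Game Primitives

There are $n\ge2$ players and a finite state space $\Omega$. Player $i$ has a finite type set $T_i$ and a partition $(\Omega_{i,t})_{t\in T_i}$ of $\Omega$ into nonempty sets. Write $t_i(\omega)$ for his type at $\omega$. We call a pair $(i,t)$ an *agent*. Each agent has a finite nonempty action set $A_{i,t}$. At state $\omega$, an action profile $a\in\prod_jA_{j,t_j(\omega)}$ gives player $i$ the utility $u_i(a,\omega)\in[0,1]$.

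A profile $\sigma$ assigns each agent a lottery $\sigma_{i,t}$ on $A_{i,t}$. Agents randomize independently. Agent $(i,t)$ then faces the vector $f_{i,t}(\sigma)\in[0,1]^{\Omega_{i,t}}$ with components

$$f_{i,t}(\sigma)(\omega)=\sum_a u_i(a,\omega)\prod_j\sigma_{j,t_j(\omega)}(a_j).$$

His satisfaction is $s_{i,t}(\sigma)=J_{i,t}(f_{i,t}(\sigma))$, where $J_{i,t}:[0,1]^{\Omega_{i,t}}\to[0,1]$ is continuous. This is the form used in [2], and it is a special case of Yang's satisfaction game. A functional is *normalized* if it maps each constant vector $(c,\dots,c)$ to $c$.

The game is *enterprising* if every agent has a nonempty closed set $P_{i,t}$ of priors on $\Omega_{i,t}$ with

$$J_{i,t}(f)=\max_{\rho\in P_{i,t}}\rho\cdot f .$$

It has *at most $k$ priors* if every $P_{i,t}$ lies in the convex hull of at most $k$ of its members. The value $k=\infty$ means no restriction. All our enterprising examples have one type per player, $\Omega=\{1,\dots,k\}$, and all priors allowed, so that

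$$J(f)=\max_{\omega\in\Omega}f(\omega). \tag{1}$$

Such a game has at most $k$ priors.

### 3.2 Equilibria and the Gap

The regret of an agent and the gap of a game $\Gamma$ are

$$g_{i,t}(\sigma)=\max_{\sigma'_{i,t}}s_{i,t}(\sigma'_{i,t},\sigma_{-i})-s_{i,t}(\sigma),\qquad \operatorname{gap}(\Gamma)=\min_\sigma\max_{i,t}g_{i,t}(\sigma).$$

The extrema are attained by compactness and continuity. A distribution-based equilibrium exists exactly when the gap is zero. A profile $\tau$ is an action-based equilibrium if each $\tau_{i,t}$ is supported on the maximizers of $a\mapsto s_{i,t}(a,\tau_{-i})$. Every enterprising game has one [22, Corollary 3].

In an enterprising game, define

$$U_{i,t}(a,\rho;\sigma_{-i})=\rho\cdot f_{i,t}(a,\sigma_{-i}),\qquad v_{i,t}(\sigma_{-i})=\max_{a\in A_{i,t},\,\rho\in P_{i,t}}U_{i,t}(a,\rho;\sigma_{-i}).$$

The function $U_{i,t}$ takes values in $[0,1]$ and is affine in each opponent's strategy $\sigma_j=(\sigma_{j,t'})_{t'\in T_j}$. Satisfaction is convex in the agent's own lottery, so a pure deviation is optimal. Utilities are nonnegative. Hence, for every action $a$ and every $\rho\in P_{i,t}$,

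$$g_{i,t}(\sigma)=v_{i,t}(\sigma_{-i})-s_{i,t}(\sigma),\qquad s_{i,t}(\sigma)\ge\sigma_{i,t}(a)\,U_{i,t}(a,\rho;\sigma_{-i}). \tag{2}$$

Let $G(n,k)$ be the supremum of the gaps of $n$-player enterprising games with at most $k$ priors and one type per player. Let $G^+(n,k)\ge G(n,k)$ be the supremum when arbitrary finite type sets are allowed.

## 4 Regret Levels That Can Be Guaranteed

### 4.1 A Bound from Ambiguity Attitudes

For a functional $J$, let

$$\kappa(J)=\sup\Big\{\min_{1\le l\le m}J(f^l)-J\Big(\sum_{l=1}^m\lambda_lf^l\Big)\Big\}. \tag{3}$$

The supremum is over all finite lists $f^1,\dots,f^m$ in the domain of $J$ and all positive weights summing to one. The quasi-concave envelope of $J$, meaning the least quasi-concave function above it, equals $\sup\{\min_lJ(f^l):f=\sum_l\lambda_lf^l\}$ at $f$. So $\kappa(J)$ is the uniform distance between $J$ and this envelope.

**Proposition 1.** *Every game satisfies $\operatorname{gap}(\Gamma)\le\max_{i,t}\kappa(J_{i,t})$. In an enterprising game with at most $k$ priors, every action-based equilibrium $\tau$ satisfies $g_{i,t}(\tau)\le\kappa(J_{i,t})\le1-1/k$ for all agents.*

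### 4.2 Bounds from the Number of Players

The next two bounds hold for arbitrary prior sets.

**Proposition 2.** *Every $n$-player enterprising game has gap at most $1-1/n$.*

For large $n$ we can do better. Start from an action-based equilibrium, and let every agent move weight $(\ln n)/(2n)$ to one sampled action. An agent whose equilibrium value was high earns enough from that action alone. An agent whose value was low cannot have a nearly perfect deviation, because with probability about $n^{-1/2}$ all his opponents still draw from their original lotteries.

**Proposition 3.** *There is an absolute constant $n_0$ such that every enterprising game with $n\ge n_0$ players and at most $2^{\sqrt n}$ types per player has gap at most $1-(\ln n)/(8n)$.*

## 5 Games with Large Gaps

All games constructed in this section have one type per player, so we drop the type index.

### 5.1 The Two-player Case

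Let $k\ge4$ and $m=\lfloor\sqrt k\rfloor-1$. A hider chooses a location $a\in\Omega=\{1,\dots,k\}$. A seeker chooses a set $C\subseteq\Omega$ of size $m$. Both use the functional (1), and

$$u_1(a,C,\omega)=\mathbf 1(\omega=a,\ a\notin C),\qquad u_2(a,C,\omega)=\mathbf 1(a\in C).$$

Since $m$ is small relative to $k$, the hider always has a nearly safe location. Since $m$ is large, the seeker can add any one location to her search at little cost. Thus whatever satisfaction the hider obtains shows up, almost in full, as regret for the seeker.

**Proposition 4.** *This game has gap at least $\frac12(1-1/\sqrt k)^2$.*

Together with Proposition 2, this gives our first result.

**Theorem 1.** *For every integer $k\ge4$,*

$$\frac12\Big(1-\frac1{\sqrt k}\Big)^2\le G(2,k)\le G^+(2,k)\le\frac12 .$$

*In particular, $G(2,\infty)=G^+(2,\infty)=1/2$.*

With two players, action-based equilibria can be far from meeting this guarantee. If we take $m=1$ instead, the only action-based equilibrium has both players mixing uniformly. It leaves the hider with regret $(1-1/k)^2$.

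### 5.2 A Forecasting Contest

Let $n\ge200$, and fix an integer $m\ge1$ and a number $\gamma\in(0,1]$. Divide the players into $H=\lceil n/2\rceil$ *subjects* and $S=\lfloor n/2\rfloor$ *forecasters*. Subject $i$ chooses $\xi_i\in\{1,\dots,m\}$. Forecaster $j$ chooses an array $z^j=(z^j_i(a))_{i\le H,\,a\le m}$ from the finite grid

$$Z=\Big\{0,\frac1{Hm},\frac2{Hm},\dots,1\Big\}^{H\times m}.$$

The score of an array $z\in[0,1]^{H\times m}$ is

$$W(z,\xi)=\sum_{i}z_i(\xi_i)-\frac\gamma2\sum_{i,a}z_i(a)^2 .$$

The $K=\lceil8\ln S\rceil$ forecasters with the highest scores receive utility $1$ in every state. The others receive $0$, and ties are broken by index. Note that $K\le S$ because $S\ge100$. Under any normalized functional, a forecaster's satisfaction is her probability of winning.

We specify the subjects' utilities later, as averages over the forecasts with weights

$$w_j(\xi)=\frac{\exp W(z^j,\xi)}{\sum_{l=1}^S\exp W(z^l,\xi)} .$$

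Fix any profile, and let $x_i$ be the lottery of subject $i$. The weighted distribution of forecasts that he faces when he plays $a$ is

$$\nu_{i,a}(B)=\mathbb E\sum_{j=1}^Sw_j(a,\xi_{-i})\,\mathbf 1(z^j\in B),\qquad B\subseteq Z.$$

This is defined even if $x_i(a)=0$. Define the ideal forecast and the errors of a forecast $z$ by

$$z^*_i(a)=\min\Big\{\frac{x_i(a)}\gamma,1\Big\},\qquad d_{i,a}(z)=\max\{x_i(a),\gamma\}\,\big(z_i(a)-z_i^*(a)\big)^2 .$$

**Lemma 1.** *Suppose the forecasters use normalized functionals. At every profile, at least one of the following holds.*

*(i) Some forecaster has regret at least $1-27(\ln n)/n$.*

*(ii) There are a subject $i$ and a finite nonnegative measure $\mu$ on $Z$ such that*

$$\sum_{a=1}^m\int d_{i,a}\,d\mu\le\frac{6000\ln n}{n},\qquad \nu_{i,a}(B)\le\mu(B)+\frac6n\quad\text{for all }a\text{ and }B. \tag{4}$$

The constants do not depend on $m$ or $\gamma$. The idea is that if accurate forecasts are rarely submitted, then submitting one wins almost surely, while some forecaster currently wins with probability at most $K/S$. Otherwise an accurate forecast is almost always present, and the weights favor it. A single measure $\mu$ serves for all of the subject's actions, so (4) controls his deviations as well as his current play.

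### 5.3 The Many-player Case

Take $m=k\ge2$, fix $\eta\in(0,1/3]$, and set $\gamma=(1+3\eta)/k$. All players use (1). Give subject $i$ the utility

$$u_i=\mathbf 1(\omega=\xi_i)\sum_{j=1}^Sw_j(\xi)\,\mathbf 1\big(z^j_i(\xi_i)\le1-\eta/2\big). \tag{5}$$

He bets on a state, and the bet is cancelled when the forecasts say that he makes it too often.

**Proposition 5.** *For $n\ge200$, this game has gap at least*

$$1-\frac{1+3\eta}{k}-\frac{10^5\ln n}{\eta^3n}. \tag{6}$$

For $2\le n<200$ the expression (6) is negative, so it bounds $G(n,k)$ from below for all $n\ge2$. We can now compare it with Section 4.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that, for all $n\ge2$ and $2\le k\le\infty$,*

$$c_1\Big(\frac1k+\frac{\ln n}n\Big)\le1-G(n,k)\le c_2\Big(\frac1k+\frac{\ln n}n\Big). \tag{7}$$

*The same bounds hold for the supremum over games with at most $2^{\sqrt n}$ types per player. Moreover, if $n\to\infty$ and $k(\ln n)/n\to0$, then*

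$$k\big(1-G(n,k)\big)\to1\qquad\text{and}\qquad k\big(1-G^+(n,k)\big)\to1 .$$

In particular, the worst gap tends to $1-1/k$ for each fixed $k$. With many players, two states already suffice for gaps arbitrarily close to $1/2$. With $n$ players, about $n/\ln n$ states suffice to reach the extremal order in (7).

### 5.4 General Ambiguity Attitudes

At $\gamma=1$ the ideal forecast is $z_i^*=x_i$. The contest then lets the consequences of a subject's actions depend continuously on his own lottery. The next lemma chooses this dependence so that a good action is always available, while the lottery actually used always yields nearly the same mixture.

**Lemma 2.** *Let $f^1,\dots,f^m\in[0,1]^\Omega$, let $\bar f=\sum_a\lambda_af^a$ with positive weights summing to one, and let $\eta>0$. There are continuous maps $F_1,\dots,F_m:[0,1]^m\to[0,1]^\Omega$ such that:*

*(a) for every $y\in[0,1]^m$, some $a$ has $F_a(y)=f^a$;*

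*(b) for every probability vector $x$, $\ \|\sum_ax(a)F_a(x)-\bar f\|_\infty\le m\eta$.*

Fix a finite $\Omega$ and a functional $J$ on $[0,1]^\Omega$. Let $G_J(n)$ be the supremum of the gaps of $n$-player games on $\Omega$ in which every player has one type and uses $J$.

**Theorem 3.** *If $J:[0,1]^\Omega\to[0,1]$ is continuous and normalized, then $G_J(n)\le\kappa(J)$ for every $n$, and*

$$\lim_{n\to\infty}G_J(n)=\kappa(J).$$

The theorem needs neither convexity nor monotonicity, so it also covers attitudes that mix optimism with pessimism.

As an example, take $k$ states and $\alpha\in[0,1]$, and let

$$J(f)=\frac{1-\alpha}{k}\sum_\omega f(\omega)+\alpha\max_\omega f(\omega).$$

For any mixture $\bar f=\sum_l\lambda_lf^l$, we have $\max\bar f\ge k^{-1}\sum_l\lambda_l\max f^l$. Hence $\sum_l\lambda_lJ(f^l)-J(\bar f)\le\alpha(1-1/k)$. The unit vectors with equal weights attain this value in (3). So the limiting worst gap is exactly $\alpha(1-1/k)$.

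## 6 Concluding Remarks

Yang's existence theorem for distribution-based equilibria has an approximate extension to ambiguity-seeking players, and our examples show how weak that extension must be. Substantially better guarantees require restrictions on the interaction, such as complementarities or aggregative structure.

Three questions remain open. We have not determined $G(n,\infty)$ exactly for any $n\ge3$. We have not found the best constant in front of $(\ln n)/n$, and have made no effort to optimize ours. Finally, for unrestricted finite type sets our bounds give only $1/n\le1-G^+(n,\infty)\le c_2(\ln n)/n$. The limit on types enters only through the union bound in Proposition 3, and we do not know whether it is necessary.

# Appendices

## A Proofs for Section 4

**Proof of Proposition 1.** Let $B_{i,t}(\sigma)$ be the set of lotteries maximizing $s_{i,t}(\cdot,\sigma_{-i})$. It is nonempty and compact, and it has a closed graph. By Carathéodory's theorem and compactness, $\operatorname{conv}B_{i,t}$ also has a closed graph. Kakutani's theorem gives a profile with $\sigma_{i,t}\in\operatorname{conv}B_{i,t}(\sigma)$ for all agents. The vector $f_{i,t}$ is affine in the agent's own lottery. So $f_{i,t}(\sigma)$ is a mixture of vectors that all give the best-response value, and (3) yields $g_{i,t}(\sigma)\le\kappa(J_{i,t})$.

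In an enterprising game, optimal pure actions are optimal among lotteries. The same reasoning therefore applies to every action-based equilibrium.

Finally, let $J$ be the maximum over at most $k<\infty$ priors; the case $k=\infty$ is trivial. Given a list in (3), put $v=\min_lJ(f^l)$, and assign each $f^l$ to a prior attaining $J(f^l)$. Some prior receives total weight at least $1/k$. Evaluating the mixture under that prior gives $J(\sum_l\lambda_lf^l)\ge v/k$. As $v\le1$, we get $\kappa(J)\le1-1/k$. ∎

**Proof of Proposition 2.** Fix any profile $\tau$. For $i=1,\dots,n$ in turn, let

$$\pi^i=(\sigma_1,\dots,\sigma_{i-1},\tau_{i+1},\dots,\tau_n).$$

For each type $t$, choose $(b_{i,t},\rho_{i,t})$ attaining $v_{i,t}(\pi^i)$. With $b_i$ the resulting pure strategy, set

$$\sigma_i=\frac1i\,b_i+\Big(1-\frac1i\Big)\tau_i .$$

Fix an agent $(i,t)$ and write $v=v_{i,t}(\pi^i)$. Expand $U_{i,t}$ in the strategies of the players $j>i$. The term in which all of them use $\tau_j$ has weight $\prod_{j>i}(1-1/j)=i/n$. Therefore

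$$v_{i,t}(\sigma_{-i})\le\frac in\,v+1-\frac in,\qquad U_{i,t}(b_{i,t},\rho_{i,t};\sigma_{-i})\ge\frac in\,v .$$

By (2), $s_{i,t}(\sigma)\ge v/n$. Hence $g_{i,t}(\sigma)\le1-i/n+(i-1)v/n\le1-1/n$. ∎

**Proof of Proposition 3.** We use McDiarmid's inequality [18]. If $X$ is a function of at most $n$ independent variables, and changing any one of them changes $X$ by at most $p$, then for $r>0$,

$$\Pr(X\le\mathbb EX-r)\le\exp\big(-2r^2/(np^2)\big).$$

Let $\tau$ be an action-based equilibrium and let $p=(\ln n)/(2n)$. Draw actions $b_{j,t}\sim\tau_{j,t}$ independently, and set $\sigma_j=(1-p)\tau_j+pb_j$.

Suppose first that $v_{i,t}(\tau_{-i})\le1/2$. Expanding $U_{i,t}$ in all opponents' strategies gives, for every draw,

$$g_{i,t}(\sigma)\le v_{i,t}(\sigma_{-i})\le1-\tfrac12(1-p)^{n-1}.$$

Since $\sqrt n\,(1-p)^{n-1}\to1$, this is at most $1-(\ln n)/(8n)$ for large $n$.

Suppose next that $v_{i,t}(\tau_{-i})>1/2$. For each $a$ in the support of $\tau_{i,t}$, fix a prior $\rho_a\in P_{i,t}$ with $U_{i,t}(a,\rho_a;\tau_{-i})=v_{i,t}(\tau_{-i})$. Put

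$$X_{i,t}=U_{i,t}(b_{i,t},\rho_{b_{i,t}};\sigma_{-i}).$$

Conditionally on $b_{i,t}$, this is a function of the independent pure strategies $b_j$, $j\ne i$. Changing one $b_j$ changes it by at most $p$. Its conditional mean is $v_{i,t}(\tau_{-i})>1/2$, because $\mathbb E\sigma_j=\tau_j$ and $U_{i,t}$ is affine in each $\sigma_j$. Thus

$$\Pr(X_{i,t}\le1/4)\le\exp\Big(-\frac1{8np^2}\Big)=\exp\Big(-\frac n{2\ln^2n}\Big).$$

There are at most $n2^{\sqrt n}$ agents. For large $n$, a union bound gives a draw with $X_{i,t}>1/4$ for all agents of this second kind. By (2), each of them has satisfaction at least $p/4$, and so regret at most $1-(\ln n)/(8n)$. ∎

## B Proofs for Section 5

**Proof of Proposition 4.** Fix a profile. Let $x$ be the hider's lottery, and let $c(a)$ be the probability that $a\in C$. The hider's satisfaction is $y=\max_ax(a)(1-c(a))$; let $a^*$ attain it. Since $\sum_ac(a)=m$, some location has $c(a)\le m/k$. So

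$$g_1\ge1-\frac mk-y .$$

The seeker can deviate as follows. She draws $C$ as before. If $a^*\notin C$, she replaces the member of $C$ with the least $x$-weight by $a^*$. The removed member has weight at most $(1-x(a^*))/m$. So

$$g_2\ge\big(1-c(a^*)\big)\Big(x(a^*)-\frac{1-x(a^*)}m\Big)\ge\frac{m+1}m\,y-\frac1m .$$

These inequalities give $(m+1)g_1+mg_2\ge m\big(1-(m+1)/k\big)$. Hence

$$\max\{g_1,g_2\}\ge\frac12\Big(1-\frac1{2m+1}\Big)\Big(1-\frac{m+1}k\Big).$$

For $k\ge4$ we have $m+1\le\sqrt k\le2m+1$, which proves the claim. ∎

**Proof of Lemma 1.** Put $L=\ln S$, so $L>4$. Write $d(z)=\sum_{i,a}d_{i,a}(z)$. For a fixed array $z$, define

$$\Delta(z)=W(z,\xi)-W(z^*,\xi),\qquad D(z)=-\mathbb E_\xi\,\Delta(z).$$

*Step 1: expected scores control errors.* Drop the indices $(i,a)$. Each coordinate contributes

$$x(z^*-z)-\frac\gamma2\big((z^*)^2-z^2\big)$$

to $D$. If $x\le\gamma$, this equals $\frac\gamma2(z-z^*)^2$. If $x>\gamma$, then $z^*=1$, and it equals

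$$(x-\gamma)(1-z)+\frac\gamma2(1-z)^2\ \ge\ \frac x2(1-z)^2 .$$

Therefore

$$d(z)\le2D(z). \tag{8}$$

Each of the $Hm$ contributions is $1$-Lipschitz in its coordinate and vanishes at $z^*$. Rounding $z^*$ to the grid thus gives $z^0\in Z$ with $D(z^0)\le1$.

*Step 2: concentration.* For fixed $z$, the variables $Y_i=z_i(\xi_i)-z_i^*(\xi_i)$ are independent and lie in $[-1,1]$. They satisfy

$$\Delta(z)+D(z)=\sum_i(Y_i-\mathbb EY_i),\qquad \sum_i\mathbb EY_i^2\le d(z)\le2D(z).$$

The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb Ee^{\theta Y_i}\le\exp(\theta\,\mathbb EY_i+\theta^2\,\mathbb EY_i^2)$ for $|\theta|\le1$. Taking $\theta=\pm1/4$, we obtain

$$\mathbb E\exp\Big(\pm\frac{\Delta(z)+D(z)}4\Big)\le\exp\Big(\frac{D(z)}8\Big).$$

By Markov's inequality, with probability at least $1-2S^{-3}$,

$$-\tfrac32D(z)-12L\ \le\ \Delta(z)\ \le\ -\tfrac12D(z)+12L. \tag{9}$$

The submitted forecasts are independent of $\xi$. So the event $E_0$ that (9) holds for all of $z^0,z^1,\dots,z^S$ has probability at least $1-2(S+1)S^{-3}\ge1-1/S$.

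Call $z$ *accurate* if $D(z)\le3+48L$. This property does not depend on the realization of $\xi$. On $E_0$, every inaccurate submitted forecast satisfies

$$\Delta(z^j)<-\tfrac32-12L\le\Delta(z^0),$$

so it scores strictly below $z^0$. Let $M$ count the accurate forecasts among $z^1,\dots,z^S$. It is a sum of independent indicators.

*Step 3: the case $\mathbb EM\le L$.* A union bound over sets of $K$ forecasters gives

$$\Pr(M\ge K)\le\frac{(\mathbb EM)^K}{K!}\le\Big(\frac{eL}K\Big)^K\le\Big(\frac e8\Big)^K\le e^{-K}\le\frac1S .$$

There are always exactly $K$ winners, so some forecaster wins with probability at most $K/S$. Suppose she switches to $z^0$. On $E_0\cap\{M<K\}$, at most $K-1$ rivals tie or beat her, so she wins. Her regret is therefore at least

$$1-\frac{K+2}S\ge1-\frac{9L}S\ge1-\frac{27\ln n}n ,$$

where we used $S\ge n/3$. This is alternative (i).

*Step 4: the case $\mathbb EM>L$.* Now $\Pr(M=0)\le e^{-\mathbb EM}\le1/S$. So the event $E=E_0\cap\{M\ge1\}$ has probability at least $1-2/S$. On $E$, the left side of (9) gives

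$$\max_{1\le j\le S}\Delta(z^j)\ge-\tfrac92-84L .$$

The weights $w_j=w_j(\xi)$ are proportional to $e^{\Delta(z^j)}$, and their entropy is at most $L$. Hence

$$\sum_jw_j\Delta(z^j)=\ln\sum_je^{\Delta(z^j)}+\sum_jw_j\ln w_j\ge-\tfrac92-85L .$$

By (8) and the right side of (9), on $E$ we have

$$\sum_jw_j\,d(z^j)\le4\Big(12L-\sum_jw_j\Delta(z^j)\Big)\le388L+18\le400L. \tag{10}$$

Define

$$\mu(B)=e^2\,\mathbb E\Big[\mathbf 1_E\sum_jw_j(\xi)\,\mathbf 1(z^j\in B)\Big].$$

By (10), $\int d(z)\,\mu(dz)\le400e^2L\le3000L$. Since $H\ge n/2$, some subject satisfies the first inequality in (4).

Replacing $\xi_i$ by any action $a$ changes every score by at most $1$. So $w_j(a,\xi_{-i})\le e^2w_j(\xi)$ at every realization. Splitting the expectation that defines $\nu_{i,a}$ according to $E$ gives

$$\nu_{i,a}(B)\le\mu(B)+\frac2S\le\mu(B)+\frac6n .$$

This is alternative (ii). ∎

**Proof of Proposition 5.** Fix a profile. Under alternative (i) of Lemma 1, some regret already exceeds (6). Otherwise take $i$ and $\mu$ from (ii), and put

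$$\beta_a=\int d_{i,a}\,d\mu,\qquad\beta=\sum_a\beta_a,\qquad h_a=\nu_{i,a}\{z:z_i(a)\le1-\eta/2\}.$$

By (1) and (5), this subject's regret is

$$g_i=\max_ah_a-\max_ax_i(a)h_a. \tag{11}$$

Call $a$ *light* if $x_i(a)\le(1+\eta)/k$. At least $k\eta/(1+\eta)\ge k\eta/2$ actions are light. So some light action $a$ has $\beta_a\le2\beta/(k\eta)$. For this action,

$$z_i^*(a)\le\frac{1+\eta}{1+3\eta}\le1-\eta .$$

Thus $z_i(a)>1-\eta/2$ implies $d_{i,a}(z)\ge\gamma\eta^2/4\ge\eta^2/(4k)$. By (4) and Markov's inequality,

$$1-h_a\le\frac{4k\beta_a}{\eta^2}+\frac6n\le\frac{8\beta}{\eta^3}+\frac6n. \tag{12}$$

Now consider an arbitrary action $a$. If $x_i(a)<\gamma$, then $x_i(a)h_a\le\gamma$. If $x_i(a)\ge\gamma$, then $z_i^*(a)=1$, and $z_i(a)\le1-\eta/2$ implies $d_{i,a}(z)\ge x_i(a)\eta^2/4$. In that case (4) gives $x_i(a)h_a\le4\beta/\eta^2+6/n$. So

$$\max_ax_i(a)h_a\le\gamma+\frac{4\beta}{\eta^2}+\frac6n. \tag{13}$$

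Combine (11)–(13), and use $\eta\le1/3$ and $\beta\le6000(\ln n)/n$. This gives

$$g_i\ge1-\gamma-\frac{10\beta}{\eta^3}-\frac{12}n\ge1-\frac{1+3\eta}k-\frac{10^5\ln n}{\eta^3n}.\qquad∎$$

**Proof of Theorem 2.** Taking $\eta=1/3$ in (6) proves the right side of (7) for finite $k$. Letting $k\to\infty$ proves it for $k=\infty$. Allowing more types can only increase the supremum of the gaps.

For the left side, consider a game with at most $2^{\sqrt n}$ types per player. Proposition 1 gives $1-\operatorname{gap}(\Gamma)\ge1/k$. Proposition 3 for $n\ge n_0$, and Proposition 2 for the finitely many smaller $n$, give $1-\operatorname{gap}(\Gamma)\ge c(\ln n)/n$ with an absolute constant $c>0$. Averaging the two inequalities proves the claim.

Finally, Proposition 1 and (6) show that, for every $\eta\in(0,1/3]$,

$$1\le k\big(1-G^+(n,k)\big)\le k\big(1-G(n,k)\big)\le1+3\eta+\frac{10^5k\ln n}{\eta^3n}.$$

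Take the stated limit, and then let $\eta\to0$. ∎

**Proof of Lemma 2.** Define

$$r(y)=\min_a\frac{y(a)+\eta}{\lambda_a},\qquad q_a(y)=\frac{\lambda_ar(y)}{y(a)+\eta},\qquad F_a(y)=\bar f+q_a(y)(f^a-\bar f).$$

Each $q_a$ is continuous with values in $(0,1]$, so $F_a$ is continuous with values in $[0,1]^\Omega$. An index attaining the minimum has $q_a(y)=1$, which proves (a).

For (b), note that $x(a)q_a(x)=\lambda_ar(x)-\eta q_a(x)$ and $\sum_a\lambda_a(f^a-\bar f)=0$. Hence

$$\sum_ax(a)F_a(x)-\bar f=-\eta\sum_aq_a(x)(f^a-\bar f),$$

and the right side has sup norm at most $m\eta$. ∎

**Proof of Theorem 3.** The upper bound is Proposition 1. For the lower bound, fix a list $f^1,\dots,f^m$ and weights as in (3), with mixture $\bar f$. Fix $\eta>0$ and take the maps of Lemma 2. For $n\ge200$, run the contest with this $m$ and with $\gamma=1$. Let all players use $J$, and give subject $i$ the utility

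$$u_i=\sum_{j=1}^Sw_j(\xi)\,F_{\xi_i}(z_i^j)(\omega)\in[0,1].$$

His expected-utility vector from action $a$ is then $\hat f^a=\int F_a(z_i)\,\nu_{i,a}(dz)$. Below, all $o(1)$ terms refer to $n\to\infty$ and are uniform over profiles.

Fix a profile at which alternative (ii) of Lemma 1 holds, with subject $i$. Since $\gamma=1$, we have $\sum_ad_{i,a}(z)=\|z_i-x_i\|_2^2$. By (4), for every $a$,

$$\nu_{i,a}\big\{z:\|z_i-x_i\|_2>n^{-1/4}\big\}\le\frac{6000\ln n}{\sqrt n}+\frac6n .$$

The maps $F_a$ are bounded, uniformly continuous, and independent of $n$. Hence $\max_a\|\hat f^a-F_a(x_i)\|_\infty=o(1)$.

By Lemma 2(a) and the uniform continuity of $J$, some deviation gives the subject at least $\min_aJ(f^a)-o(1)$. By Lemma 2(b), his current satisfaction satisfies

$$J\Big(\sum_ax_i(a)\hat f^a\Big)\le J_\eta+o(1),\qquad\text{where } J_\eta=\max\{J(f):f\in[0,1]^\Omega,\ \|f-\bar f\|_\infty\le m\eta\}.$$

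His regret is therefore at least $\min_aJ(f^a)-J_\eta-o(1)$.

At every other profile, alternative (i) gives a forecaster with regret $1-o(1)$. As $J$ takes values in $[0,1]$, we conclude that

$$\liminf_{n\to\infty}G_J(n)\ge\min_aJ(f^a)-J_\eta .$$

Let $\eta\to0$, so that $J_\eta\to J(\bar f)$, and take the supremum in (3). ∎

## References

[1] Azrieli, Y. and E. Shmaya. 2013. Lipschitz Games. *Mathematics of Operations Research*, **38**, pp. 350–357.

[2] Azrieli, Y. and R. Teper. 2011. Uncertainty Aversion and Equilibrium Existence in Games with Incomplete Information. *Games and Economic Behavior*, **73**, pp. 310–317.

[3] Bartlett, P.L. and S. Mendelson. 2006. Empirical Minimization. *Probability Theory and Related Fields*, **135**, pp. 311–334.

[4] Brier, G.W. 1950. Verification of Forecasts Expressed in Terms of Probability. *Monthly Weather Review*, **78**, pp. 1–3.

[5] Briest, P., P.W. Goldberg, and H. Röglin. 2008. Approximate Equilibria in Games with Few Players. arXiv:0804.4524.

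[6] Crawford, V.P. 1990. Equilibrium without Independence. *Journal of Economic Theory*, **50**, pp. 127–154.

[7] Daskalakis, C., A. Mehta, and C.H. Papadimitriou. 2006. A Note on Approximate Nash Equilibria. *Proceedings of WINE*, pp. 297–306.

[8] Deligkas, A., J. Fearnley, and P. Spirakis. 2015. Lipschitz Continuity and Approximate Equilibria. arXiv:1509.02023.

[9] Hémon, S., M. de Rougemont, and M. Santha. 2008. Approximate Nash Equilibria for Multi-player Games. *Proceedings of SAGT*.

[10] Feder, T., H. Nazerzadeh, and A. Saberi. 2007. Approximating Nash Equilibria Using Small-support Strategies. *Proceedings of ACM EC*, pp. 352–354.

[11] Fiat, A. and C.H. Papadimitriou. 2010. When the Players Are Not Expectation Maximizers. *Proceedings of SAGT*.

[12] Frongillo, R., R. Gomez, A. Thilagar, and B. Waggoner. 2021. Efficient Competitions and Online Learning with Strategic Forecasters. arXiv:2102.08358.

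[13] Georgiou, C., M. Mavronicolas, and B. Monien. 2020. (In)Existence of Equilibria for 2-Players, 2-Values Games with Concave Valuations. arXiv:2009.04425.

[14] Kajii, A. and T. Ui. 2005. Incomplete Information Games with Multiple Priors. *Japanese Economic Review*, **56**, pp. 332–351.

[15] Kakutani, S. 1941. A Generalization of Brouwer's Fixed Point Theorem. *Duke Mathematical Journal*, **8**, pp. 457–459.

[16] Lipton, R., E. Markakis, and A. Mehta. 2003. Playing Large Games Using Simple Strategies. *Proceedings of ACM EC*, pp. 36–41.

[17] Liu, K., N. Oudjane, and C. Wan. 2020. Approximate Nash Equilibria in Large Nonconvex Aggregative Games. arXiv:2011.12604.

[18] McDiarmid, C. 1989. On the Method of Bounded Differences. In *Surveys in Combinatorics*, pp. 148–188. Cambridge University Press.

[19] McSherry, F. and K. Talwar. 2007. Mechanism Design via Differential Privacy. *Proceedings of FOCS*, pp. 94–103.

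[20] Tang, J., S. Ding, and C. Fang. 2026. Breaking the One-Player Extension Barrier: History-Aware Repair for Multiplayer Approximate Nash Equilibria. arXiv:2611.06076.

[21] Witkowski, J., R. Freeman, J. Wortman Vaughan, D.M. Pennock, and A. Krause. 2021. Incentive-Compatible Forecasting Competitions. arXiv:2101.01816.

[22] Yang, J. 2015. Game-theoretic Modeling of Players' Ambiguities on External Factors. arXiv:1510.06812. Numbering follows the version dated February 2017.
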